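# Uniform Agnostic Estimation for Misspecified Phase Retrieval Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In misspecified phase retrieval (MPR), an $s$-sparse unit vector $\beta\in\mathbb R^d$ is observed through $n$ copies of $Y=f(X^\top\beta,\varepsilon)$, where $X$ is Gaussian, $f$ is unknown, and $Y$ is correlated with $(X^\top\beta)^2$. Neykov, Wang and Liu attained the error $\sqrt{s\log d/n}$ for each fixed signal when $n\gtrsim s^2\log d$, and asked whether the guarantee can hold for all signals at once. We give a polynomial-time estimator with error $\sqrt{s\log(ed/s)/n}$ when $n\gtrsim s^2\log(1+d/s^2)$. For almost everywhere continuous links, a sample of the same order serves all sparse signals simultaneously, at the additional error $\int_0^1\omega(e^{-nx^2/s})\,dx$, where $\omega$ is an averaged modulus of continuity of the link. A lower bound for all estimators shows that this rate is sharp for a broad family of moduli. Without a continuity assumption, uniform recovery can be impossible at every sample size.

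## 1 Introduction

A measuring device is usually built once and then applied to many signals. Suppose that it probes an $s$-sparse unit vector $\beta\in\mathbb R^d$ along independent directions $X_1,\dots,X_n\sim\mathcal N(0,I_d)$. When signs are lost, the usual description is the phase retrieval model $Y=(X^\top\beta)^2+\varepsilon$ [4]. When the response of the device is also uncertain, one uses the single index model
$$Y=f(X^\top\beta,\varepsilon),\tag{1.1}$$
with an unknown link $f$. The Lasso estimates $\beta$ if $\operatorname{Cov}(Y,X^\top\beta)\ne0$ [21], but this covariance vanishes for even links. Neykov, Wang and Liu [17] therefore introduced MPR models, in which $Y$ is sub-exponential and $\operatorname{Cov}(Y,(X^\top\beta)^2)>0$.

Their main result, Theorem 3.3 of [17], assumes $n\gtrsim s^2\log d$ and $\log d\log^2n=o(n)$. It provides a polynomial-time estimator with
$$\sup_{\beta}\ \mathbb P\Big(\min_\pm\|\widehat\beta\pm\beta\|_2>L\sqrt{s\log d/n}\Big)=O(d^{-1}\vee n^{-1}),\tag{1.2}$$
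where $L$ depends on the model. They expected the sample size condition to be unavoidable for efficient methods. They also asked whether the supremum can be placed inside the probability. That would allow the signal to depend on the realized design and noise.

**Contributions.** Our first result improves (1.2) for every MPR model. The sample size condition becomes $n\gtrsim s^2\log(1+d/s^2)$, the error becomes $\sqrt{s\log(ed/s)/n}$, and the failure probability becomes $O(e^{-s\log(ed/s)})$. We need neither light tails nor knowledge of $s$ or of the sign of the covariance.

Our second and main result answers the uniformity question. Over the whole MPR class the answer is negative, for every estimator. If the link is continuous almost everywhere, however, our estimator satisfies, with high probability and with a sample of the same order,
$$\sup_\beta\ \min_\pm\|\widehat\beta\pm\beta\|_2\ \lesssim\ \sqrt{\frac{s\log(ed/s)}n}+\int_0^1\omega\big(e^{-nx^2/s}\big)\,dx.\tag{1.3}$$
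The modulus $\omega$ is defined in §2. The integral is $O(\sqrt{s/n})$ for Hölder links of any exponent, for links of bounded $p$-variation with any $p$, and even when $\omega(t)=\log^{-a}(e/t)$ with $a>1/2$.

Third, we show that no estimator improves on (1.3) for a family of moduli that includes every $\log^{-a}(e/t)$. In particular, when $a<1/2$ there is a continuous link for which the optimal error decays as $n^{-1/2}$ for each signal, but only as $n^{-a}$ uniformly.

**Related Work.** The journal version [18] of [17] adds minimax lower bounds for a fixed signal. Tan [22] analyzed the semidefinite step on its own, and Yang et al. [24] gave a nonconvex method with the rate (1.2). These guarantees concern one signal and use order $s^2\log d$ samples. Chen et al. [6] treat more general links, with $\widetilde O(s^2)$ samples in the present case. Without sparsity, spectral methods with bounded preprocessing need order $d$ samples [16].

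In sparse PCA, the factor $\log d$ was reduced to essentially $\log(d/s^2)$ by Deshpande and Montanari [9] for covariance thresholding, and by d'Orsi et al. [10] for the semidefinite relaxation; see also [19]. We carry this phenomenon over to response-weighted covariance matrices, uniformly in the signal.

Uniform recovery from exactly quadratic measurements with $n\gtrsim s^2\log d$ is due to Chen, Chi and Goldsmith [7]. For the known link $|z|$, Chen and Maleki [5] obtain a uniform, instance-optimal guarantee from $\widetilde O(s^3)$ samples. For unknown links, Genzel and Stollenwerk [11] proved uniform guarantees for the Lasso and pointed to lifting for even links. Abdalla, Balan and Chen [1] matched the fixed-signal rate up to logarithms for piecewise Lipschitz links with separated jumps, and up to a constant for the sign link. The single index guarantees in [1, 11] require $\operatorname{Cov}(Y,X^\top\beta)\neq0$. We know of no published uniform guarantee for MPR with an unknown link.

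Our algorithm combines principal Hessian directions [14], the relaxation of [8] as used in [17, 22], one truncated power step [25], and a Birgé–Massart type penalty [15]. The proof of (1.3) uses Ossiander's bracketing method [20]. The lower bound uses a second moment computation similar to the one for Kahane's multiplicative chaos [12].

**Notation.** Let $\mathbb S_k$ be the set of unit vectors in $\mathbb R^d$ with at most $k$ nonzero entries, and let $\operatorname{dist}(v,\beta)=\min_\pm\|v\pm\beta\|_2$. Put
$$H_k=k\log(ed/k),\qquad \Gamma=s^2\log(1+d/s^2).$$
For $y\in\mathbb R^n$, write $\|y\|_n=\|y\|_2/\sqrt n$. The map $T_k$ keeps the $k$ entries of largest magnitude, breaking ties by index, and normalizes the result; we set $T_k(0)=e_1$. The variable $Z\sim\mathcal N(0,1)$ is independent of $\varepsilon$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

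**Organization.** §2 describes the models, §3 the estimator, and §3.1 the guarantees. §4 discusses their limits. All proofs are in the appendices.

## 2 MPR Models

Let $(X_i,\varepsilon_i)$ be i.i.d., with $X_i\sim\mathcal N(0,I_d)$ independent of $\varepsilon_i$, and let $f$ be Borel. One draw of these variables determines the responses $Y_i(\beta)=f(X_i^\top\beta,\varepsilon_i)$ for every $\beta$.

**Definition 2.1** (MPR models). Model (1.1) is an MPR model if
$$\mathbb E\big[|f(Z,\varepsilon)|(1+Z^2)\big]<\infty,\qquad c_0:=\operatorname{Cov}(f(Z,\varepsilon),Z^2)\neq0.$$

This class contains that of [17]. For a clipping level $\tau>0$, define
$$g=\max\{-1,\min\{1,f/\tau\}\},\qquad y_i(\beta)=g(X_i^\top\beta,\varepsilon_i),\qquad \gamma=\mathbb E[g(Z,\varepsilon)(Z^2-1)].$$
Clipping preserves the single index structure, so it does not bias the direction. Our upper bounds use the MPR assumption only through $\gamma\ne0$.

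**Proposition 2.2.** In an MPR model, $|\gamma|\ge|c_0|/(2\tau)$ for all sufficiently large $\tau$. If $\mathbb EY^2\le K^2$, every $\tau\ge36K^3/c_0^2$ suffices.

We measure the regularity of the link by
$$O_t(z,\varepsilon)=\sup_{|z'-z|\le t}|g(z',\varepsilon)-g(z,\varepsilon)|,\qquad \omega(t)=\big(\mathbb E\,O_t(Z,\varepsilon)^4\big)^{1/4},$$
and we set
$$\Delta=\int_0^1\omega\big(e^{-nx^2/s}\big)\,dx,\qquad D_\omega=\int_0^\infty\omega\big(e^{-x^2}\big)\,dx.$$

**Proposition 2.3.**

(i) If, almost surely, $f(\cdot,\varepsilon)$ is continuous almost everywhere, then $\omega(0+)=0$, and $\Delta\to0$ as $s/n\to0$.

(ii) We always have $\Delta\le D_\omega\sqrt{s/n}$.

(iii) We have $D_\omega<\infty$ if $g$ is Hölder in $z$, uniformly in $\varepsilon$. The same holds if $\mathbb EV_p<\infty$ for some $1\le p<\infty$, where $V_p=\sup\sum_j|g(z_{j+1},\varepsilon)-g(z_j,\varepsilon)|^p$ and the supremum is over finite increasing sequences.

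The three examples of [17] are the links $z^2+\varepsilon$, $|z|+\varepsilon$ and $|z+\varepsilon|$. Each has $V_1\le4$, whatever the noise law. The same is true of the one-bit link $\mathbf 1\{|z+\varepsilon|>1\}$. On the other hand, some regularity is needed.

**Proposition 2.4.** There is a noiseless MPR model with $Y\in\{0,1\}$ and $c_0>0$ such that, for all $n$ and $2\le s\le d$, every estimator satisfies
$$\sup_{\beta\in\mathbb S_s}\operatorname{dist}\big(\widehat\beta(Y(\beta)),\beta\big)\ge1/\sqrt2\quad\text{almost surely}.$$

Here and below, the dependence of an estimator on the design is suppressed.

## 3 Uniform Agnostic Estimation for MPR

For $y\in\mathbb R^n$, let $\widehat\Sigma(y)=n^{-1}\sum_iy_i(X_iX_i^\top-I_d)$. The component of $X_i$ orthogonal to $\beta$ is independent of $(X_i^\top\beta,\varepsilon_i)$. Hence $\mathbb E\widehat\Sigma(y(\beta))=\gamma\beta\beta^\top$, and the task is to find a sparse spike in the noise
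$$N(y,\beta)=\widehat\Sigma(y)-\gamma\beta\beta^\top.$$
We find a rough direction by optimizing over
$$\mathcal K_k=\Big\{A\succeq0:\ \operatorname{tr}A=1,\ \sum_{j,l}|A_{jl}|\le k\Big\},$$
which contains $vv^\top$ for every $v\in\mathbb S_k$. One thresholded multiplication by $\widehat\Sigma$ then sharpens it. We do not split the sample, because splitting gives no independence once $\beta$ may depend on all observations.

---
**Algorithm 1**

**Input:** data $(Y_i,X_i)_{i=1}^n$, clipping level $\tau$, and an absolute constant $\lambda$.

1. Clip $Y_i/\tau$ to $[-1,1]$ to obtain $y_i$. Set $\widehat\Sigma=\widehat\Sigma(y)$.
2. For each $k\le d$ with $H_k\le n$ and each sign $\varsigma$, find $\widehat A\in\mathcal K_k$ maximizing $\varsigma\langle\widehat\Sigma,A\rangle$ to within $1/n$. Let $\widehat v$ be a leading unit eigenvector of $\widehat A$.
3. Form the candidate $v_{k,\varsigma}=T_k\big(\widehat\Sigma\,T_k(\widehat v)\big)$.
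4. Return the candidate $\widehat\beta(y)$ that maximizes $(v_{k,\varsigma}^\top\widehat\Sigma v_{k,\varsigma})^2-\lambda H_k/n$.
---

The algorithm solves at most $2d$ semidefinite programs and runs in polynomial time. Its only model-dependent input is $\tau$. Its accuracy is governed by
$$\|N\|_{\mathcal K}=\sup_{A\in\mathcal K_s}|\langle N,A\rangle|,\qquad \|N\|_{(k)}=\sup_{v\in\mathbb S_k}|v^\top Nv|.$$

**Lemma 3.1.** Let $\beta\in\mathbb S_s$, $H_s\le n$ and $N=N(y,\beta)$. Suppose that $\|N\|_{\mathcal K}+1/n\le|\gamma|/128$ and that, for some $C_1,\xi\ge0$,
$$\|N\|_{(k)}\le C_1\sqrt{H_k/n}+\xi\qquad\text{for all $k\le d$ with }H_k\le3n.$$
If $\lambda\ge42C_1^2$, then $\operatorname{dist}(\widehat\beta(y),\beta)\le C|\gamma|^{-1}\big(\sqrt{\lambda H_s/n}+\xi\big)$.

### 3.1 Theoretical Guarantees

Throughout, $1\le s\le d$ and $u\ge0$. The first proposition controls the initialization.

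**Proposition 3.2.** Each statement holds with probability at least $1-Ce^{-u}$.

(i) If $n\ge\Gamma+u$ and $\beta\in\mathbb S_s$ is fixed, then $\|N(y(\beta),\beta)\|_{\mathcal K}\le C\sqrt{(\Gamma+u)/n}$.

(ii) Fix $t\in(0,1)$ and let $n\ge C(\Gamma+s\log(1/t)+u)$. Simultaneously for all $\beta\in\mathbb S_s$ and $y\in[-1,1]^n$,
$$\|N(y,\beta)\|_{\mathcal K}\le C\bigg\{\sqrt{\frac{\Gamma+s\log(1/t)+u}n}+t+\omega(t)+\|y-y(\beta)\|_n\bigg\}.$$

The next proposition controls the second step.

**Proposition 3.3.** Let $n\ge H_s+u$. Each statement holds with probability at least $1-Ce^{-u}$, simultaneously for all $k\le d$ with $H_k\le3n$.

(i) For fixed $\beta\in\mathbb S_s$, we have $\|N(y(\beta),\beta)\|_{(k)}\le C\sqrt{(H_k+H_s+u)/n}$.

(ii) Simultaneously for all $\beta\in\mathbb S_s$ and $y\in[-1,1]^n$,
$$\|N(y,\beta)\|_{(k)}\le C\Big\{\sqrt{(H_k+H_s+u)/n}+\Delta+\|y-y(\beta)\|_n\Big\}.$$

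Together they give our main result.

**Theorem 3.4.** There are absolute constants $\lambda,C,c>0$ such that Algorithm 1 has the following properties whenever $\gamma\ne0$.

(i) *Fixed signal.* If $n\ge C\gamma^{-2}\{s^2\log(1+d/s^2)+u\}$, then for each $\beta\in\mathbb S_s$, with probability at least $1-Ce^{-u}$,
$$\operatorname{dist}\big(\widehat\beta(y(\beta)),\beta\big)\le\frac C{|\gamma|}\sqrt{\frac{s\log(ed/s)+u}n}.$$

(ii) *All signals.* Let $t\in(0,1)$ satisfy $t+\omega(t)\le c|\gamma|$, and suppose that
$$n\ge C\gamma^{-2}\big\{s^2\log(1+d/s^2)+s\log(1/t)+u\big\}.$$
With probability at least $1-Ce^{-u}$, simultaneously for all $\beta\in\mathbb S_s$ and $y\in[-1,1]^n$,
$$\operatorname{dist}\big(\widehat\beta(y),\beta\big)\le\frac C{|\gamma|}\bigg\{\sqrt{\frac{s\log(ed/s)+u}n}+\int_0^1\omega\big(e^{-nx^2/s}\big)dx+\|y-y(\beta)\|_n\bigg\}.\tag{3.1}$$

With $u=H_s$, part (i) and Proposition 2.2 imply a guarantee of the form (1.2) for every MPR model. The sample size $\Gamma$ is always $O(\min\{s^2\log(ed),d\})$. It is of smaller order when $s=d^{1/2-o(1)}$ and $s=o(\sqrt d)$. For example, at $s^2=d/\log d$ it is of order $d\log\log d/\log d$ rather than $d$.

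If $\omega(0+)=0$, the number $t$ in part (ii) is a constant of the model, and $y=y(\beta)$ gives (1.3). In particular, if $D_\omega<\infty$ and $n\ge L\Gamma$, then
$$\mathbb P\bigg(\sup_{\beta\in\mathbb S_s}\operatorname{dist}\big(\widehat\beta(y(\beta)),\beta\big)>L\sqrt{\frac{s\log(ed/s)}n}\bigg)\le Ce^{-s\log(ed/s)},$$
where $L$ depends only on $f$, $\tau$ and the noise law. The last term of (3.1) also allows arbitrary perturbations of the responses.

Finally, the integral in (3.1) cannot be avoided.

**Theorem 3.5.** Let $w:(0,1]\to(0,1]$ be nondecreasing, with $w(t^2)\le\vartheta w(t)$ for all $t\le1/e$ and some $\vartheta<1$. There is an MPR model, not depending on $(n,s,d)$, with $|f|\le1$, $c_0\ge c$ and
$$|f(z,\varepsilon)-f(z',\varepsilon)|\le w(t)+\sqrt t\qquad\text{whenever }|z-z'|\le t\le1,$$
for which the following holds. If $\kappa>0$, $s\ge3$, $\min\{n,d\}\ge s^{1+\kappa}$ and $n\ge H_s$, then every estimator, even one that knows $f$ and the noise law, satisfies
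$$\mathbb P\bigg(\sup_{\beta\in\mathbb S_s}\operatorname{dist}\big(\widehat\beta(Y(\beta)),\beta\big)\ge c_{\vartheta,\kappa}\bigg\{\sqrt{\frac{s\log(ed/s)}n}+\int_0^1w\big(e^{-nx^2/s}\big)dx\bigg\}\bigg)\ge\frac14.$$

**Remark 3.6.** Take $\tau=1$. The term $\sqrt t$ adds only $O(\sqrt{s/n})$ to $\Delta$, so Theorems 3.4(ii) and 3.5 match up to constants wherever both apply. The modulus $w(t)=\log^{-a}(e/t)$ is admissible with $\vartheta=(2/3)^a$. Evaluating $\int_0^1(1+nx^2/s)^{-a}dx$ gives the following optimal rates.

| Exponent | Fixed signal | All signals |
|---|---|---|
| $a>1/2$ | $\sqrt{H_s/n}$ | $\sqrt{H_s/n}$ |
| $a=1/2$ | $\sqrt{H_s/n}$ | $\sqrt{H_s/n}+\sqrt{s/n}\,\log(en/s)$ |
| $0<a<1/2$ | $\sqrt{H_s/n}$ | $\sqrt{H_s/n}+(s/n)^a$ |

## 4 Discussion

For a fixed signal, the regularity of the link plays no role in our guarantee. For all signals at once it determines the rate. Among the moduli of Theorem 3.5, the order $n^{-1/2}$ survives exactly when $\int_0^\infty w(e^{-x^2})\,dx<\infty$. Our positive results concern Algorithm 1, while the negative results apply to every estimator, including that of [17].

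We have not proved that $\Gamma$ samples are necessary for polynomial-time methods, although results for sparse PCA [2] suggest that the power $s^2$ is needed when $s\ll\sqrt d$. We also do not claim an optimal dependence on $\gamma$. Theorem 3.5 leaves open nearly dense signals and moduli that decay more slowly than every power of $1/\log(1/t)$.

## A Notation

For a function $F$ of $(X,\varepsilon)$, let $PF$ be its expectation and $P_nF$ its sample average. Write $g_\beta=g(X^\top\beta,\varepsilon)$. Probability spaces are completed, so the suprema of Borel functions used below are measurable. For $j\ge0$, put
$$t_j=e^{-2^j},\qquad r_j=\sqrt{s2^j/n}.$$

The sequence $H_k$ is nondecreasing and satisfies $H_k\ge k$, $\binom dk\le e^{H_k}$ and $H_{(k+l)\wedge d}\le H_k+H_l$. Bernoulli's inequality gives $\Gamma\ge s\log(1+d/s)\ge H_s/2$. Also $\Gamma\ge(\log2)\min\{s^2,d\}$ and $|\gamma|\le\mathbb E|Z^2-1|\le1$.

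## B Auxiliary Results

We use three standard facts [3, 23].

**(G1)** With probability at least $1-e^{-x}$, a standard Gaussian vector lies within $\sqrt{2x}$ of a given closed set of probability at least $1/2$. With the same probability, a given 1-Lipschitz function of the vector is at most its mean plus $\sqrt{2x}$.

**(G2)** An $n\times m$ standard Gaussian matrix $G$ with $m\le n$ satisfies $\mathbb P(\|G\|_{\rm op}>(2+r)\sqrt n)\le e^{-nr^2/2}$.

**(G3)** The unit sphere of $\mathbb R^k$ contains a $\delta$-net with at most $(1+2/\delta)^k$ points. For symmetric $N$, the norm $\|N\|_{\rm op}$ is at most twice the maximum of $|v^\top Nv|$ over a $1/4$-net.

**Theorem B.1** (i.i.d. case of [13, Theorem 2]). If $B$ has at most $d$ rows and columns and i.i.d. centered entries, then $\mathbb E\|B\|_{\rm op}\le C\sqrt d\,(\mathbb EB_{11}^4)^{1/4}$.

Say that $F$ has *size* $(\sigma,b)$ if $P|F|^m\le\frac{m!}2\sigma^2b^{m-2}$ for all integers $m\ge2$. Bernstein's inequality then gives $|(P_n-P)F|\le\sigma\sqrt{2x/n}+bx/n$ with probability at least $1-2e^{-x}$.

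**Theorem B.2** ([15, Theorem 6.8 and Corollary 6.9]). Let $\mathcal F$ be a finite class of functions of size $(\sigma,b)$. Let $e^{\mathcal H(\delta)}$ be the least number of brackets $[L,U]$ that cover $\mathcal F$ and whose widths $U-L$ have size $(\delta,b)$. With probability at least $1-e^{-x}$,
$$\max_{F\in\mathcal F}(P_n-P)F\le C\bigg\{\int_0^\sigma\sqrt{\frac{\mathcal H(\delta)}n\wedge1}\,d\delta+\frac{(b+\sigma)\mathcal H(\sigma)}n+\sigma\sqrt{\frac xn}+\frac{bx}n\bigg\}.$$

## C Preliminary Proofs

*Proof of Proposition 2.2.* With $Y=f(Z,\varepsilon)$, we have $|\tau\gamma-c_0|\le\mathbb E[|Y|\mathbf 1\{|Y|>\tau\}|Z^2-1|]$. This tends to zero by dominated convergence. If $\mathbb EY^2\le K^2$, the Hölder and Markov inequalities and $\mathbb E(Z^2-1)^4=60$ bound it by $3K\sqrt{K/\tau}$. ∎

*Proof of Proposition 2.3.* Part (i) follows from bounded convergence, and (ii) from a change of variables. For (iii), it suffices to bound $\omega(t)$ by a multiple of a positive power of $t$. This is immediate in the Hölder case.

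In the other case, the intervals of radius $t$ centered at $z+2tj$, $j\in\mathbb Z$, have disjoint interiors. Hence $\sum_jO_t(z+2tj,\varepsilon)^p\le V_p$. Integrating over $z\in[0,2t]$ and bounding the normal density by $1/2$ gives $\mathbb EO_t(Z,\varepsilon)^p\le t\,\mathbb EV_p$. Since $O_t\le2$, we get $\omega(t)=O(t^{1/\max\{p,4\}})$. ∎

*Proof of Proposition 2.4.* Let $F\subset[2,3]$ be compact, nowhere dense and of positive measure. Set $f(z)=\mathbf 1\{|z|\in F\}$. Then $c_0=\mathbb E[f(Z)(Z^2-1)]>0$.

Let $\beta_\theta=(\cos\theta,\sin\theta,0,\dots,0)$. Almost surely, each map $\theta\mapsto X_i^\top\beta_\theta$ is continuous and constant on no interval. The preimage of $F\cup(-F)$ is therefore closed and nowhere dense. Thus the set $U$ of angles at which all $n$ responses vanish is open and dense, and it meets $U-\pi/2$. Two orthogonal signals then produce the same data. Their distance is $\sqrt2$, so one of them is estimated with error at least $1/\sqrt2$. ∎

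*Proof of Lemma 3.1.* Replacing $\widehat\Sigma$ by $-\widehat\Sigma$ if necessary, assume $\gamma>0$. We first note that for every $x\in\mathbb R^d$,
$$\|T_s(x)-\beta\|_2\le4\max_{|U|\le2s}\|(x-\beta)_U\|_2.\tag{C.1}$$
Indeed, let $U$ be the union of the retained coordinates and $\operatorname{supp}\beta$. The thresholded vector is a best $s$-sparse approximation of $x_U$, so it is within $2\|x_U-\beta\|_2$ of $\beta$. Normalization at most doubles this distance. The case $x=0$ is trivial.

Consider the candidate with $k=s$ and $\varsigma=+$. Since $\beta\beta^\top$ is feasible,
$$\gamma(1-\beta^\top\widehat A\beta)\le2\|N\|_{\mathcal K}+1/n\le\gamma/64.$$
The top eigenvalue of $\widehat A$ is thus at least $63/64$, and the others sum to at most $1/64$. Hence $(\widehat v^\top\beta)^2\ge31/32$ and $\operatorname{dist}(\widehat v,\beta)\le1/4$. By (C.1), $v_0=T_s(\widehat v)$ satisfies $|v_0^\top\beta|\ge1/2$. Apply (C.1) again, to $\widehat\Sigma v_0/(\gamma v_0^\top\beta)=\beta+Nv_0/(\gamma v_0^\top\beta)$. This gives
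$$\operatorname{dist}(v_{s,+},\beta)\le8\|N\|_{(3s)}/\gamma.\tag{C.2}$$

It remains to analyze the selection step. Write $Q(v)=v^\top\widehat\Sigma v$ and $\sigma_v^2=1-(v^\top\beta)^2$, so that $\sigma_v\le\operatorname{dist}(v,\beta)\le\sqrt2\sigma_v$. The matrix $vv^\top-\beta\beta^\top$ has nuclear norm $2\sigma_v$. For $v\in\mathbb S_k$, therefore,
$$Q(v)=Q(\beta)-\gamma\sigma_v^2+E,\qquad |E|\le2\sigma_v\|N\|_{(k+s)}.$$
Since $Q(\beta)\in[0.9\gamma,1.1\gamma]$, we have $|Q(\beta)-\gamma\sigma_v^2|\le1.1\gamma$ and
$$0.8\gamma^2\sigma_v^2\le Q(\beta)^2-(Q(\beta)-\gamma\sigma_v^2)^2\le2.2\gamma^2\sigma_v^2.$$
Squaring $Q(v)$ and applying Young's inequality to the cross term yields
$$-3\gamma^2\sigma_v^2-7\|N\|_{(k+s)}^2\le Q(v)^2-Q(\beta)^2\le-\tfrac12\gamma^2\sigma_v^2+21\|N\|_{(k+s)}^2.$$
Let $\widehat k$ be the selected level. Comparing its criterion with that of $v_{s,+}$ and using (C.2),
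$$\tfrac12\gamma^2\sigma_{\widehat\beta}^2+\lambda H_{\widehat k}/n\le\lambda H_s/n+21\|N\|_{(\widehat k+s)}^2+199\|N\|_{(3s)}^2.$$
By hypothesis, $\|N\|^2_{(\widehat k+s)}\le2C_1^2(H_{\widehat k}+H_s)/n+2\xi^2$ and $\|N\|_{(3s)}^2\le6C_1^2H_s/n+2\xi^2$. The term in $H_{\widehat k}$ is absorbed because $\lambda\ge42C_1^2$. ∎

The next lemma handles weights that depend on the data in an arbitrary way.

**Lemma C.1.** Let $\mathcal A$ be a fixed compact set of positive semidefinite matrices of trace one. Put $\delta=\mathbb E\sup_{A\in\mathcal A}|P_n(X^\top AX-1)|$. With probability at least $1-e^{-x}$, for all $w\in[-2,2]^n$,
$$\sup_{A\in\mathcal A}\frac1n\sum_i|w_i|\,|X_i^\top AX_i-1|\le C\big(\|w\|_n+\delta+x/n\big).$$

*Proof.* For a nonempty index set $I$, let $R_I=\sup_A(\sum_{i\in I}X_i^\top AX_i)^{1/2}$. This is a 1-Lipschitz function of the design. By Jensen's inequality, deleting independent centered summands does not increase the expected supremum, so $\mathbb ER_I^2\le|I|+n\delta$.

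Apply (G1) with parameter $x+2|I|\log(en/|I|)$ and take a union bound. Since $p\log(e/p)\le4p^{3/4}$ on $(0,1]$, with probability at least $1-e^{-x}$ we have, for all $I$ and $A$,
$$\frac1n\sum_{i\in I}(X_i^\top AX_i+1)\le C\big\{(|I|/n)^{3/4}+\delta+x/n\big\}.$$
Take $I=\{i:|w_i|>r\}$, for which $|I|/n\le\min\{1,\|w\|_n^2/r^2\}$, and integrate over $r\in[0,2]$. ∎

## D Proofs for Initialization Step

*Proof of Proposition 3.2.* (i) Write $y_i=y_i(\beta)$ and $X_i=Z_i\beta+V_i$, where $V_i=\Pi X_i$ and $\Pi=I_d-\beta\beta^\top$. Take new independent standard normals $Z_i'$ and put $W_i=Z_i'\beta+V_i$. The $W_i$ are standard Gaussian and independent of $y$. Moreover,
$$N(y,\beta)=\frac1n\sum_iy_i(W_iW_i^\top-I_d)+b\,\beta\beta^\top+a\beta^\top+\beta a^\top,$$
where $b=n^{-1}\sum_iy_i(Z_i^2-Z_i'^2)-\gamma$ and $a=n^{-1}\sum_iy_i(Z_i-Z_i')V_i$. Lemma D.1 below, applied conditionally on $y$, bounds the first term. Bernstein's inequality gives $|b|\le C\sqrt{u/n}$.

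Given all $(y_i,Z_i,Z_i')$, the vector $a$ has the law of $\nu\Pi G$, with $G$ standard Gaussian and $\nu^2\le n^{-2}\sum_i(Z_i-Z_i')^2$. By (G2), $\nu^2\le C/n$ with probability at least $1-e^{-n}$.

For $A\in\mathcal K_s$, the vector $A\beta$ lies in $\mathcal T=\{h:\|h\|_2\le1,\ \|h\|_1\le s\}$. Jensen's inequality and soft thresholding at a level $\theta$ give
$$\mathbb E\sup_{h\in\mathcal T}\langle\Pi G,h\rangle\le\mathbb E\sup_{h\in\mathcal T}\langle G,h\rangle\le\theta s+\sqrt{d\,\mathbb E(|Z|-\theta)_+^2}\le\theta s+\sqrt d\,e^{-\theta^2/4}.$$
For $\theta^2=2\log(1+d/s^2)$, this is at most $3\sqrt\Gamma$. Now (G1) gives $\sup_A|a^\top A\beta|\le C\sqrt{(\Gamma+u)/n}$. The total failure probability is at most $Ce^{-u}$.

(ii) Let $\mathcal M$ be the union, over supports of size $s$, of $t^2$-nets of the corresponding unit spheres. By (G3),
$$x:=u+\log|\mathcal M|\le C(\Gamma+s\log(1/t)+u).$$
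Apply part (i) and Bernstein's inequality at each point of $\mathcal M$, and (G2) on each support. With probability at least $1-Ce^{-u}$, for all $\beta'\in\mathcal M$ and all $s$-sparse $h$,
$$\|N(y(\beta'),\beta')\|_{\mathcal K}\le C\sqrt{\frac{\Gamma+x}n},\qquad P_nO_t(X^\top\beta',\varepsilon)^2\le C\Big(\omega(t)^2+\frac xn\Big),\qquad P_n(X^\top h)^2\le16\|h\|_2^2.$$

Given $\beta$, choose $\beta'\in\mathcal M$ such that $\beta-\beta'$ is $s$-sparse with norm at most $t^2$. Pointwise,
$$|g_\beta-g_{\beta'}|\le O_t(X^\top\beta',\varepsilon)+2|X^\top(\beta-\beta')|/t.$$
Hence $\|y(\beta)-y(\beta')\|_n\le C(\omega(t)+t+\sqrt{x/n})$. Finally,
$$N(y,\beta)=N(y(\beta'),\beta')+\widehat\Sigma(y-y(\beta'))+\gamma(\beta'\beta'^\top-\beta\beta^\top).$$
The last term has norm at most $2t^2$. For the middle term, use Lemma C.1 with $\mathcal A=\mathcal K_s$, where $\delta\le C\sqrt{\Gamma/n}$ by Lemma D.1. ∎

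**Lemma D.1.** Let $n\ge\Gamma$ and fix $w\in[-1,1]^n$. Then $\mathbb E\|\widehat\Sigma(w)\|_{\mathcal K}\le C\sqrt{\Gamma/n}$. For $0\le x\le n$, we have $\|\widehat\Sigma(w)\|_{\mathcal K}\le C\sqrt{(\Gamma+x)/n}$ with probability at least $1-e^{-x}$.

A bound of this type for constant weights appears in [10]. We give a direct proof by comparing blocks of rows with matrices that have independent entries.

*Proof.* Let $X_i'$ be independent copies of $X_i$. Put $G_i=(X_i+X_i')/\sqrt2$ and $G_i'=(X_i-X_i')/\sqrt2$. These are the rows of two independent standard Gaussian matrices $G,G'$, and
$$X_iX_i^\top-X_i'X_i'^\top=G_iG_i'^\top+G_i'G_i^\top.$$
By Jensen's inequality, $\mathbb E\|\widehat\Sigma(w)\|_{\mathcal K}\le2n^{-1/2}\mathbb E\|B\|_{\mathcal K}$, where $B=G^\top\operatorname{diag}(w)G'/\sqrt n$.

Split the rows of $B$ into $\lceil d/n\rceil$ blocks $B_I$ of at most $n$ rows each. For $\theta\ge0$, let $\Phi$ be the operator norm distance to the set of matrices with entries in $[-\theta,\theta]$. The function $\Phi$ is convex, and
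$$\|B\|_{\mathcal K}\le\theta s+\sum_I\Phi(B_I).$$

Given $G$, the columns of $B_I$ are independent centered Gaussians with covariance at most $\sigma_I^2$ times the identity, where $\sigma_I=\|G_{\cdot I}\|_{\rm op}/\sqrt n$. Add independent centered Gaussian noise so that the entries become i.i.d. $\mathcal N(0,\sigma_I^2)$. By convexity, this can only increase the conditional mean of $\Phi$. Now discard the entries of magnitude at most $\theta$ and apply Theorem B.1. Averaging over $G$ and using $\mathbb E\sigma_I^8\le C$, we obtain
$$\mathbb E\Phi(B_I)\le C\sqrt d\,\big(\mathbb E[\sigma_I^4Z^4\mathbf 1\{\sigma_I|Z|>\theta\}]\big)^{1/4}\le C\sqrt d\;\mathbb P(\sigma_I|Z|>\theta)^{1/8}.$$

If $d\le s^2$, there are at most two blocks, and $\theta=0$ gives $\mathbb E\|B\|_{\mathcal K}\le C\sqrt d\le C\sqrt\Gamma$. Otherwise put $\ell=\log(1+d/s^2)\le n$ and $\theta=35\sqrt\ell$. By (G2),
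$$\mathbb P(\sigma_I|Z|>\theta)\le\mathbb P(\sigma_I>7)+\mathbb P(|Z|>5\sqrt\ell)\le2e^{-12\ell}.$$
There are at most $Ce^\ell$ blocks, and $\sqrt d\le se^{\ell/2}$. Thus $\mathbb E\|B\|_{\mathcal K}\le35s\sqrt\ell+Cs\le C\sqrt\Gamma$.

For the tail bound, let $\mathbf X$ be the design matrix, $F(\mathbf X)=n\|\widehat\Sigma(w)\|_{\mathcal K}$ and $R(\mathbf X)=\sup_{A\in\mathcal K_s}\|\mathbf XA^{1/2}\|_F$. The bound on the mean, applied with unit weights, gives $\mathbb ER^2\le Cn$. The set $\{F\le4\mathbb EF,\ R^2\le4\mathbb ER^2\}$ has probability at least $1/2$. By (G1), with probability at least $1-e^{-x}$ it contains some $\mathbf X_0$ with $\|\mathbf X-\mathbf X_0\|_F\le\sqrt{2x}$. Expanding the quadratic forms gives
$$F(\mathbf X)\le F(\mathbf X_0)+2\sqrt{2x}\,R(\mathbf X_0)+2x\le C\sqrt{n(\Gamma+x)}.\qquad∎$$

## E Proofs for Second Step

*Proof of Theorem 3.4.* In part (i), Propositions 3.2(i) and 3.3(i) verify the hypotheses of Lemma 3.1, with an absolute $C_1$ and $\xi=C\sqrt{(H_s+u)/n}$.

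In part (ii), first suppose $\|y-y(\beta)\|_n\le c|\gamma|$. For small enough $c$, Propositions 3.2(ii) and 3.3(ii) verify the same hypotheses on a single event, with
$$\xi=C\big\{\sqrt{(H_s+u)/n}+\Delta+\|y-y(\beta)\|_n\big\}.$$
For the remaining pairs $(y,\beta)$, (3.1) is trivial because $\operatorname{dist}\le\sqrt2$. Take $\lambda=42C_1^2$, using the larger of the two values of $C_1$. ∎

*Proof of Proposition 3.3.* For a unit vector $v$, put $q=(X^\top v)^2-1$. Then $v^\top N(y(\beta),\beta)v=(P_n-P)(g_\beta q)$. If $|F|\le4$, the Cauchy–Schwarz inequality gives
$$P|Fq|^m\le4^{m-2}\|F\|_{L_4}^2\|q\|_{L_{2m}}^m\le4^{m-2}\|F\|_{L_4}^2(Cm)^m.$$
Consequently, for an absolute constant $C_2$,
$$Fq\ \text{ has size }\ (C_2\|F\|_{L_4},\,C_2).\tag{E.1}$$

By (G3), $\|N\|_{(k)}$ is at most twice the maximum of $|v^\top Nv|$ over a fixed set of at most $e^{4H_k}$ vectors. Put $x=u+H_s+5H_k\le16n$. For (i), apply Bernstein's inequality with parameter $x$ to each of these vectors.

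For (ii), apply Lemma E.1 below to each vector and each support of size $s$. Bound $v^\top\widehat\Sigma(y-y(\beta))v$ by Lemma C.1 with $\mathcal A=\{vv^\top\}$, for which $\delta\le\sqrt{2/n}$. In both parts, the total failure probability is at most $C\sum_ke^{-u-H_k}\le Ce^{-u}$. ∎

**Lemma E.1.** Fix a unit vector $v$, a set $S$ of $s\le n$ coordinates, and $x\ge s$. Let $q=(X^\top v)^2-1$. With probability at least $1-Ce^{-x}$, all unit vectors $\beta$ supported in $S$ satisfy
$$|(P_n-P)(g_\beta q)|\le C\big(\Delta+\sqrt{x/n}+x/n\big).$$

Bracketing a Euclidean ball of signals directly would enlarge its radius by $\|X_S\|_2\approx\sqrt s$ and cost a logarithm. We avoid this by stopping the chain separately for each observation.

*Proof.* If $x>n$, bound the left side by $(P_n+P)|q|$ and use Bernstein's inequality. So assume $x\le n$.

Let $J$ be the least $j\ge0$ with $r_j\ge1$, and put $\omega_j=\omega(t_j)+t_j$. For $j\le J$, the intervals $(r_j/2,r_j/\sqrt2)$ are disjoint subsets of $[0,1]$. On the $j$th one, the integrand defining $\Delta$ is at least $\omega(t_j)$. Hence
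$$\sum_{j\le J}\omega_jr_j\le C\big(\Delta+\sqrt{s/n}\big).\tag{E.2}$$

Let $j_0$ be the least $j\ge0$ with $s2^j\ge x$, and let $j_1$ be the least $j\ge j_0$ with $t_j\le s/n$. Then $j_1\le J$ and
$$r_{j_1}^2\le2x/n+2(s/n)\log(n/s)\le4\sqrt{x/n}.\tag{E.3}$$
Choose $t_j^2$-nets of the unit sphere of $\mathbb R^S$ with at most $e^{4s2^j}$ points. Let $\beta_j$ be a nearest net point to $\beta$, and put $z_j=X^\top\beta_j$.

*Coarse scales.* Since $\|\beta_{j+1}-\beta_j\|_2\le2t_j^2$ and
$$|g_{\beta_{j+1}}-g_{\beta_j}|\le O_{t_j}(z_j,\varepsilon)+2|z_{j+1}-z_j|/t_j,$$
this increment has $L_4$ norm at most $C\omega_j$. Using (E.1), apply Bernstein's inequality with parameter $9x$ to the at most $e^{8x}$ functions $g_{\beta_{j_0}}q$. For $j_0\le j<j_1$, apply it with parameter $14s2^j$ to the at most $e^{12s2^j}$ functions $(g_{\beta_{j+1}}-g_{\beta_j})q$. By (E.2) and (E.3), with probability at least $1-Ce^{-x}$, for all $\beta$,
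$$|(P_n-P)(g_{\beta_{j_1}}q)|\le C\sqrt{x/n}+C\sum_{j_0\le j<j_1}(\omega_jr_j+r_j^2)\le C\big(\Delta+\sqrt{x/n}\big).\tag{E.4}$$

*Fine scales.* Call $l$ a *jump* if $|z_{l+1}-z_l|>t_l/2$. For $j_1\le j\le J$, let $I_j=[z_j-t_j,z_j+t_j]$ if there is no jump in $\{j_1,\dots,j-1\}$. Otherwise let $I_j=\{z_l\}$, where $l$ is the first such jump. Because $t_{j+1}\le t_j/2$, we have $I_{j+1}\subset I_j$. Define
$$U_j=\sup_{z\in I_j}g(z,\varepsilon)q,\qquad L_j=\inf_{z\in I_j}g(z,\varepsilon)q.$$
These functions depend on $\beta$ only through $(\beta_{j_1},\dots,\beta_j)$, which takes at most $e^{8s2^j}$ values. They satisfy
$$L_j\le U_J\le U_j,\qquad U_j-L_j\le2O_{t_j}(z_j,\varepsilon)|q|.$$

Consider the finite class $\mathcal F=\{U_J-g_{\beta_{j_1}}q\}$. Each $z_j$ is standard normal and independent of $\varepsilon$. By (E.1), the members of $\mathcal F$ have size $(2C_2\omega_{j_1},C_2)$, and $\mathcal H(2C_2\omega_j)\le8s2^j$ for $j_1\le j\le J$. Below $2C_2\omega_J$, bound the integrand in Theorem B.2 by $1\le r_J$. That theorem gives, with probability at least $1-e^{-x}$,
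$$\max_{F\in\mathcal F}(P_n-P)F\le C\Big(\sum_{j\le J}\omega_jr_j+r_{j_1}^2+\sqrt{x/n}\Big)\le C\big(\Delta+\sqrt{x/n}\big).\tag{E.5}$$

*Remainder.* Let $R_\beta=\mathbf 1\{X^\top\beta\notin I_J\}$. Then
$$R_\beta\le\sum_{j_1\le j<J}\frac{4(z_{j+1}-z_j)^2}{t_j^2}+\frac{(X^\top\beta-z_J)^2}{t_J^2}.$$
By (G2), with probability at least $1-e^{-n}$, all $\beta$ satisfy $(P_n+P)R_\beta\le Ct_{j_1}^2\le C(s/n)^2$. Lemma C.1 with $\mathcal A=\{vv^\top\}$ and the Cauchy–Schwarz inequality then give $(P_n+P)(|q|R_\beta)\le C\sqrt{x/n}$ for all $\beta$, outside a further event of probability $e^{-x}$.

Since $L_J-2|q|R_\beta\le g_\beta q\le U_J+2|q|R_\beta$,
$$(P_n-P)(g_\beta q)\le(P_n-P)U_J+P(U_J-L_J)+2(P_n+P)(|q|R_\beta).$$
The first term is controlled by (E.4) and (E.5). The second is at most $C\omega_J\le C\omega_Jr_J$, which is controlled by (E.2). Repeating the argument with $-q$ completes the proof. ∎

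## F Proofs for the Lower Bound

*Proof of Theorem 3.5.* Constants in this proof may depend on $\vartheta$ and $\kappa$. Increasing $\vartheta$ if necessary, write $\vartheta=2^{-\alpha/2}$ with $0<\alpha\le2/3$.

The idea is to tilt the noise law so that two separated signals produce almost the same data. Averaged over the location of the pair, the tilt is close to the original law. A uniform guarantee would therefore survive the tilt, which is impossible.

*Step 1: the model.* Let $\zeta(x)=\sigma_{\lfloor x+U\rfloor}\sin(\pi(x+U))$, where $U$ is uniform on $[0,1]$ and the $\sigma_m$ are independent random signs. This function is bounded by 1 and is $\pi$-Lipschitz. The law of $\zeta(x)$ is symmetric, does not depend on $x$, and has variance $1/2$. Also $\mathbb E\zeta(x)\zeta(x')=0$ when $|x-x'|\ge1$.

Let $\zeta_0,\zeta_1,\dots$ be independent copies of $\zeta$. Let $\xi$ be an independent angle with density $(1+\frac12\cos x)/(2\pi)$. The noise is $\varepsilon=(\xi,\zeta_0,\zeta_1,\dots)$, which can be encoded in one real variable. Put
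$$a_j=\frac{1-\vartheta}8w(t_j),\qquad \nu_j=t_j^{-1/2},\qquad h(z)=\frac{|z|\wedge1}4,$$
$$B(z)=h(z)+\sum_{j\ge0}a_j\zeta_j(\nu_jz),\qquad f(z,\varepsilon)=\sin(\xi+B(z)).$$

We have $a_{j+1}\le\vartheta a_j$ and $\sum_{l\ge j}a_l\le w(t_j)/8$. If $|z-z'|\le t\le1$, the terms with $t_j\le t$ change by at most $w(t)/4$ in total. The other terms change by at most $\pi\sqrt t/8$, and $h$ changes by at most $t/4$. This proves the modulus bound.

Let $\Lambda=\prod_j\mathbb E\cos(a_j\zeta(0))\in[1/2,1]$. Then $\mathbb Ee^{iB(z)}=\Lambda e^{ih(z)}$ and $\mathbb Ef(z,\varepsilon)=(\Lambda/4)\sin h(z)$. Since $\sin h(z)$ is nondecreasing and nonconstant in $|z|$, $c_0$ exceeds an absolute constant.

For any angle $B$ independent of $\xi$, the density of $\xi+B$ modulo $2\pi$ is
$$x\mapsto\frac1{2\pi}\Big\{1+\frac12\operatorname{Re}\big(e^{-ix}\,\mathbb Ee^{iB}\big)\Big\}.\tag{F.1}$$
Thus it depends on $B$ only through $\mathbb Ee^{iB}$.

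*Step 2: the parametric term.* The density (F.1) is at least $1/(4\pi)$, and $h$ is Lipschitz. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence, the divergence between the samples generated by $\beta$ and $\beta'$ is at most $Cn\|\beta-\beta'\|_2^2$.

The Varshamov–Gilbert bounds [15, Lemmas 4.7 and 4.10] provide $M\ge\max\{4,e^{cH_s}\}$ unit vectors $b\perp e_1$ that are $(s-1)$-sparse and $c$-separated. Apply Fano's inequality to the signals $\sqrt{1-\rho^2}\,e_1+\rho b$, with $\rho$ a small multiple of $\sqrt{H_s/n}$. For one of these signals, the error is at least $c\sqrt{H_s/n}$ with probability at least $1/4$.

*Step 3: reduction to fine scales.* Step 2 proves the theorem when $n$ is bounded, so assume $n\ge n_0(\vartheta,\kappa)$. Let $j_0$ be the least $j$ with $2^j\ge4\log s$, and let $J$ now be the largest $j$ with $r_j\le1$. The assumptions give
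$$r_{j_0}^2\le\frac{8s\log s}n\le\min\Big\{\frac{8H_s}{\kappa n},\ 8n^{-\kappa/(1+\kappa)}\log n\Big\}.\tag{F.2}$$
In particular, $j_0\le J$. Define
$$\mu_j=\frac{\mathbb E[\zeta(0)\sin(a_j\zeta(0))]}{\mathbb E\cos(a_j\zeta(0))}\in[a_j/4,a_j],\qquad S_j=\sum_{l=j_0}^j\mu_lr_l.$$
By monotonicity,
$$\int_0^1w(e^{-nx^2/s})\,dx\le r_{j_0}+\sum_{j=j_0}^Jw(t_j)r_j\le C\big(\sqrt{H_s/n}+S_J\big).$$
It therefore suffices to prove a lower bound of $\rho=\eta S_J$ for a small constant $\eta>0$. Note that $\rho\le1/8$. For $l\ge j$ we have $\mu_l\le4\mu_j(r_j/r_l)^\alpha$. Summing a geometric series gives
$$S_J\le CS_j\,r_j^{\alpha-1},\qquad j_0\le j\le J.\tag{F.3}$$

*Step 4: the tilts.* For a unit vector $b$ supported on coordinates $2,\dots,s$, put
$$\beta_b^\pm=\sqrt{1-\rho^2}\,b\pm\rho e_1,\qquad z^\pm=X^\top\beta_b^\pm,\qquad \phi=\frac{h(z^-)-h(z^+)}2,\qquad W=X^\top e_1.$$
Then $\operatorname{dist}(\beta_b^+,\beta_b^-)=2\rho$ and $|\tan\phi|\le\rho|W|$.

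Let $m$ be the largest $j\in\{j_0,\dots,J\}$ with $r_j^\alpha(1+|W|)\le1$. If there is none, call the observation *exceptional* and set all $\theta_j=0$. By (F.2) and the normal tail bound, the probability that any of the $n$ observations is exceptional is at most $1/10$ when $n_0$ is large. For the other observations, set
$$\theta_j=\frac{r_j\tan\phi}{S_m}\,\mathbf 1\{j_0\le j\le m\},\qquad\text{so that}\qquad\sum_j\theta_j\mu_j=\tan\phi.$$
The maximality of $m$ gives $\sqrt2\,r_m>(1+|W|)^{-1/\alpha}$. Together with (F.3), this yields, for small $\eta$,
$$\sum_j|\theta_j|\le C\eta|W|r_m^\alpha\le1,\qquad |\theta_j|\le C\eta\,r_j(1+|W|)^{1/\alpha}.\tag{F.4}$$

Consequently,
$$\ell_b^\pm(X,\varepsilon)=1\pm\sum_j\theta_j\zeta_j(\nu_jz^\pm)$$
is nonnegative and has conditional mean one given $X$. Tilting by $\ell_b^\pm$ preserves the laws of $X$ and $\xi$, and $\xi$ remains independent of the other variables. For nonexceptional $X$, the independence and symmetry of the $\zeta_j$ give
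$$\mathbb E\big[\ell_b^\pm e^{iB(z^\pm)}\mid X\big]=\Lambda e^{ih(z^\pm)}(1\pm i\tan\phi)=\frac\Lambda{\cos\phi}\,e^{i(h(z^+)+h(z^-))/2}.$$
The right side does not depend on the sign.

Let $\mathcal L_b^\pm=\prod_{i\le n}\ell_b^\pm(X_i,\varepsilon_i)$, and let $Q_b^\pm$ be the law of $(X_i,Y_i(\beta_b^\pm))_{i\le n}$ under this tilt. By (F.1), the two laws coincide when no observation is exceptional. Hence
$$\operatorname{TV}(Q_b^+,Q_b^-)\le1/10.\tag{F.5}$$

*Step 5: the averaged tilt is close to one.* Fix a sign, and let $\overline{\mathcal L}^\pm$ be the average of $\mathcal L_b^\pm$ over uniform $b$. Take two vectors $b,b'$ at distance $\delta$. The difference $X^\top(\beta_b^\pm-\beta_{b'}^\pm)$ is $\mathcal N(0,(1-\rho^2)\delta^2)$ and independent of $W$. Its magnitude is below $1/\nu_j$ with probability at most $\min\{1,(\nu_j\delta)^{-1}\}$. Different $\zeta_j$ are independent and centered, so (F.4) gives
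$$\mathbb E\,\ell_b^\pm\ell_{b'}^\pm\le1+C\eta^2\frac sn\,\Psi(\delta),\qquad \Psi(\delta)=\sum_{j\ge j_0}2^j\min\big\{1,e^{-2^{j-1}}/\delta\big\}.$$

If $\delta\ge1/2$, then $\Psi(\delta)\le Ce^{-2^{j_0}/4}\le C/s$. If $\delta<1/2$, splitting the sum at $2^j=4\log(1/\delta)$ gives $\Psi(\delta)\le C\log(1/\delta)$. Thus, with $\chi=C\eta^2$,
$$\mathbb E\,\mathcal L_b^\pm\mathcal L_{b'}^\pm\le e^\chi\max\{1,\delta^{-\chi s}\}.$$
For independent uniform $b,b'$ on the unit sphere of $\mathbb R^{s-1}$, the spherical cap bound gives $\mathbb P(\delta\le r)\le r^{s-2}\le r^{s/3}$ for $r\le1$. Therefore, for small $\eta$,
$$\mathbb E(\overline{\mathcal L}^\pm)^2\le\frac{e^\chi}{1-3\chi}\le1.01.$$
Since $\mathbb E\overline{\mathcal L}^\pm=1$, it follows that $\mathbb E|\overline{\mathcal L}^\pm-1|\le1/10$.

*Step 6: conclusion.* Let $\mathcal G$ be the event that the error is less than $\rho$ for every $\beta\in\mathbb S_s$. Let $\mathcal D_b^\pm$ be the set of samples on which $\operatorname{dist}(\widehat\beta,\beta_b^\pm)<\rho$. These two sets are disjoint, so (F.5) gives
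$$\mathbb E[\mathbf 1_{\mathcal G}\mathcal L_b^+]+\mathbb E[\mathbf 1_{\mathcal G}\mathcal L_b^-]\le Q_b^+(\mathcal D_b^+)+Q_b^-(\mathcal D_b^-)\le11/10.$$
The event $\mathcal G$ does not depend on $b$. Averaging over $b$ and using Step 5 gives $2\,\mathbb P(\mathcal G)\le13/10$. Hence the uniform error is at least $\eta S_J$ with probability at least $1/4$. Taking the larger of this bound and the bound of Step 2 proves the theorem. ∎
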